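\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\bbf}{\mathbf{b}}
\newcommand{\gbf}{\mathbf{g}}
\newcommand{\zbf}{\mathbf{z}}
\newcommand{\ubf}{\mathbf{u}}
\newcommand{\cbf}{\mathbf{c}}
\newcommand{\ebf}{\mathbf{e}}
\newcommand{\kbf}{\mathbf{k}}
\newcommand{\etol}{\epsilon_{\mathrm{tol}}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Non-Local Learned Reconstruction Is PPAD-Complete with the Median Bandwidth and Linear-Time with Averaged Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Efficient Learned Descent Algorithm (ELDA) of Zhang et al.\ uses a non-local regularizer whose Gaussian bandwidth is the median distance between learned features. Its convergence proof treats this bandwidth as a constant. We ask how hard it is to find an image that is stationary for the bandwidth it generates. We construct a single four-layer network, of the form used in ELDA, for which this problem is PPAD-complete. The forward operator is the identity, the noisy image is the only input, and a constant error is allowed at every pixel. If the median is replaced by the average of the 49\% to 51\% quantiles, the same problem can be solved in linear time. More generally, unless $\mathrm{PPAD}=\mathrm{FP}$, a weighted average of quantiles is tractable for all networks and all fixed tolerances exactly when no single quantile has positive weight.
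\end{abstract}

\section{Introduction}
Low-dose computed tomography (CT) relies on regularization to suppress noise, and regularizers are now often learned from data. Learned descent methods \cite{lda,elda} are attractive here because each phase of the network is an iteration on an explicit objective. The theory of descent methods can then be applied to the network.

The objective of ELDA \cite{elda} contains a non-local term that compares all pairs of feature vectors through a Gaussian weight. The bandwidth of the Gaussian is the median of the pairwise distances. The features depend on the image, so the bandwidth does too, but the gradient formula and the convergence analysis of \cite{elda} hold it fixed. This is harmless when the weights are computed once from the initial image, as in the final experiments of \cite{elda}. If the bandwidth is recomputed along with the weights, the method seeks a \emph{self-consistent} image, one that is stationary for its own bandwidth.

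Only one number is fed back into the objective, and one might expect an outer search over that number to settle the matter. We show that this depends on how the number is computed. Our contributions are the following.
\begin{itemize}
\item We construct one network with four bias-free $3\times3$ convolutions and the activation of \cite{elda} for which finding a self-consistent image is PPAD-complete, that is, as hard as finding a Nash equilibrium or a Brouwer fixed point (Theorem~\ref{thm:hard}). The weights, the intensity range and the per-pixel tolerance are all independent of the input and of its size.
\item We give a linear-time algorithm for every fixed network and tolerance when the bandwidth averages the quantiles against a measure without atoms (Theorem~\ref{thm:easy}). For networks with unbounded output, the bandwidth is capped at an arbitrary constant.
\item We show that one atom, of any mass and at any level, restores the hardness. This classifies all quantile averages.
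\end{itemize}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:method} describes the model, the algorithm and the hard network. The proofs are in Section~\ref{sec:analysis}, and Section~\ref{sec:conclusion} concludes.

\section{Related Works}\label{sec:related}
The Learnable Descent Algorithm \cite{lda}, ELDA \cite{elda} and its recent modification \cite{transfer} are analyzed for a fixed objective. Graphs that are rebuilt from the current reconstruction are studied in \cite{iterated} from the viewpoint of regularization theory, and the large-sample behavior of the median heuristic is studied in \cite{garreau}. We know of no earlier complexity result for a recomputed bandwidth.

The closest hardness result is due to Anagnostides et al.\ \cite{perf}. They prove that finding a model that is stationary for the data distribution it induces is PPAD-complete at constant accuracy, even for a quadratic loss and an affine response. Their feedback has as many coordinates as the model, and the hard instance is written into the response map. In Theorem~\ref{thm:hard} the feedback is a scalar, and both the regularizer and the feedback rule are fixed once and for all. Stationarity is also PPAD-hard in min-max optimization \cite{minmax}, where the instance is again written into the objective. Our reduction starts from the \textsc{Pure-Circuit} problem of Deligkas et al.\ \cite{pure}. Its use of small, rapidly oscillating potentials is inspired by flashing ratchets \cite{reimann} and by convex integration \cite{gromov}.

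Our algorithm combines known ideas. Equilibria of large games with weak individual influence go back to Schmeidler \cite{schmeidler}, and their computation to Kearns and Mansour \cite{km}. Cutting the plane into tiles is a standard approximation technique \cite{hm}. The role of atoms in the continuity of quantile averages is classical in robust statistics \cite{huber}. Tiling leaves large residuals along the seams, and we remove them by a descent that barely moves the feature distribution.

\section{Method}\label{sec:method}
Images $\xbf\in\R^n$ live on a square grid of even side. We study the smoothed model of \cite{elda} with the identity as system matrix:
\begin{equation}\label{eq:model}
\phi(\xbf;\delta)=\tfrac12\|\xbf-\bbf\|^2+\hat r_\varepsilon(\xbf)+\lambda\,\overline r(\xbf;\delta).
\end{equation}
The same model arises for any system matrix $A$ of full column rank under the back-projection fidelity $\frac12\|A^+(A\xbf-\bbf)\|^2$, with $A^+\bbf$ in place of $\bbf$.

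\subsection{Regularization Term and Bandwidth Rule}
The feature map is $\gbf(\xbf)=\mathbf w_l*\sigma(\cdots\sigma(\mathbf w_1*\xbf))$. Each convolution has $3\times3$ kernels, $d$ output channels, zero padding and no bias. With $a=10^{-3}$, the activation is $\sigma(s)=(s+a)^2/(4a)$ for $|s|<a$ and $\sigma(s)=\max\{s,0\}$ otherwise. The descriptor at pixel $i$ is $\gbf_i(\xbf)\in\R^d$. The term $\hat r_\varepsilon$ is the Huber smoothing of $\sum_i\|\gbf_i\|$: pixel $i$ contributes $\|\gbf_i\|^2/(2\varepsilon)$ if $\|\gbf_i\|\le\varepsilon$, and $\|\gbf_i\|-\varepsilon/2$ otherwise.

Divide the grid into $J=n/4$ blocks of size $2\times2$. Concatenating the descriptors in block $j$ gives the folded descriptor $\hat\gbf_j\in\R^{4d}$. The non-local term is
\[
\overline r(\xbf;\delta)=\sum_{j<k}p_\delta\big(\hat\gbf_j(\xbf)-\hat\gbf_k(\xbf)\big),
\qquad p_\delta(\zbf)=\|\zbf\|^2e^{-\|\zbf\|^2/\delta^2},\qquad p_0=0.
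\]
We take $\lambda=1/J$, so that all three terms of \eqref{eq:model} are of order $n$.

Let $d_{(1)}\le\dots\le d_{(N)}$ be the $N=\binom J2$ distances between folded descriptors. A \emph{bandwidth rule} is a probability measure $\nu$ on $(0,1)$, and it defines
\begin{equation}\label{eq:rule}
\delta(\xbf)=\min\Big\{\bar\delta,\ \int d_{(\lceil sN\rceil)}\,d\nu(s)\Big\}.
\end{equation}
The median corresponds to the unit mass at $1/2$. The cap $\bar\delta$ guarantees that solutions exist. If $\gbf$ is bounded, as our hard network will be, a large cap is never reached. The gradient formula of \cite{elda}, evaluated at the current bandwidth, is
\[
G(\xbf)=\nabla_{\xbf}\phi(\xbf;\delta)\big|_{\delta=\delta(\xbf)}.
\]

\subsection{Tile-and-Descend Algorithm}
Let $\mu_{\xbf}$ be the empirical distribution of the $\hat\gbf_j(\xbf)$. For a compactly supported probability measure $\mu$ and $0\le\delta\le\bar\delta$, put
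\[
E(\xbf;\mu,\delta)=\tfrac12\|\xbf-\bbf\|^2+\hat r_\varepsilon(\xbf)+\sum_j\int p_\delta(\hat\gbf_j(\xbf)-\zbf)\,d\mu(\zbf).
\]
This is a sum of local terms. Its gradient in $\xbf$, evaluated at $\mu=\mu_{\xbf}$ and $\delta=\delta(\xbf)$, is $G(\xbf)$. Let $Q_\mu$ be the left-continuous quantile function of the distance between two independent samples of $\mu$, and set $\Delta(\mu)=\min\{\bar\delta,\int Q_\mu\,d\nu\}$.

Suppose $\|\bbf\|_\infty\le B$, and let $B_1=\lceil B+L+1\rceil$ with $L$ from Lemma~\ref{lem:bounds}. For an even integer $t$, let $\mathcal S$ be the finite set of $t\times t$ images with entries in $\frac1t\mathbb Z\cap[-B_1,B_1]$. For $a,c\in\mathcal S$, let $e_\mu(a,c)$ be $t^{-2}E(a;\mu,\Delta(\mu))$, computed for the small image $a$ with data $c$.

Given a probability vector $f$ on $\mathcal S$, call a stochastic matrix $(w_{ca})$ an \emph{equilibrium} for $f$ if
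\begin{equation}\label{eq:equil}
w_{ca}>0\ \Longrightarrow\ a\text{ minimizes }e_\mu(\cdot,c),\qquad\text{where }\mu=\sum_{c,a}f_cw_{ca}\mu_a .
\end{equation}
Fix a finite $1/t$-net of the probability vectors in the $\ell_1$ norm, and one equilibrium for each point of the net (Lemma~\ref{lem:cont}). Algorithm~\ref{alg} stores rational approximations of this finite table, which does not depend on $n$ or $\bbf$.

\begin{algorithm}[ht]
\caption{Tile and descend}\label{alg}
\begin{algorithmic}[1]
\STATE Cut $\bbf$ into $t\times t$ tiles and round each tile $T$ to $c_T\in\mathcal S$. Let $f$ be the frequencies of the $c_T$.
\STATE Choose a net point $f^\circ$ with $\|f-f^\circ\|_1\le1/t$, and look up its $w$, $\mu$ and $\Delta(\mu)$.
\STATE Form $\xbf$ by filling a fraction $w_{ca}$ (rounded) of the tiles with $c_T=c$ with $a$. Set leftover pixels to $0$.
\WHILE{some $\partial_iE(\xbf;\mu,\Delta(\mu))$, computed to within $\etol/8$, has modulus at least $3\etol/8$}
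\STATE move $x_i$ by $\etol/(4L)$ against the sign of this derivative.
\ENDWHILE
\STATE \textbf{Output:} $\xbf$.
\end{algorithmic}
\end{algorithm}

\subsection{Network Construction}\label{sec:construction}
In this subsection $\nu$ has an atom $s_0$ of mass $m_0>0$. We use three constants $\eta,\tau,R$, chosen in this order. Constants in $O(\cdot)$ depend only on $\nu$ and the auxiliary objects fixed below. They do not depend on $\eta,\tau,R$, the circuit or the image.

\subsubsection{Circuits on the pixel grid}
Let $S_{a,b}$ be a smooth nondecreasing function equal to $0$ on $(-\infty,a]$ and to $1$ on $[b,\infty)$. A \emph{pixel circuit} is a finite set $P$ of pixels, where each $i\in P$ carries one of the rules
\begin{equation}\label{eq:rules}
T_i(\ubf)=1-S_{0.2,0.8}(u_j+u_k),\qquad T_i(\ubf)=S_{0.1,0.5}(u_j),\qquad T_i(\ubf)=S_{0.5,0.9}(u_j).
\end{equation}
Here $j,k\in P$ are among the eight neighbors of $i$. The \emph{violation} at $i$ is $v_i=u_i-T_i(\ubf)$.

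\subsubsection{A ratchet at every pixel}
Fix smooth $1$-periodic functions $\beta_0,\beta_1\ge0$ with mean $1$ and disjoint supports. Fix a smooth $1$-periodic $\chi$ with values in $[0,1]$, equal to $0$ on the support of $\beta_0$ and to $1$ on that of $\beta_1$. Let $\Gamma_0$ and $\Gamma_1$ be periodic primitives of $1-\beta_0$ and $\beta_1-\beta_0$. For $k=1,2,3$ put $\alpha_k(v)=S_{k/100,(k+1)/100}(|v|)$. With $\theta_i=u_i/\eta^2$, define for $i\in P$
\begin{align*}
M_i&=4\eta^2\sgn(v_i)\,\alpha_3(v_i)\Gamma_1(\theta_i),\\
U_i&=4\eta^2\sgn(v_i)\,\alpha_1(v_i)\Gamma_0(\theta_i)-M_i,\\
\pi_i&=\alpha_2(v_i)\chi(\theta_i).
\end{align*}
These are smooth functions of $\ubf$. The variable $u_i$ enters at most nine violations, and differentiating $U_k$ or $M_k$ through a violation gives $O(\eta^2)$. Hence, for a number $y\in[0,4]$,
\begin{equation}\label{eq:force}
\sum_{k\in P}(\partial_iU_k+y\,\partial_iM_k)=4\sgn(v_i)\Theta_i+O(\eta^2),
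\end{equation}
where
\[
\Theta_i=\alpha_1(v_i)\big(1-\beta_0(\theta_i)\big)+(y-1)\,\alpha_3(v_i)\big(\beta_1(\theta_i)-\beta_0(\theta_i)\big).
\]
We think of $\pi_i$ as a sensor. For $y=0$ a violated pixel can rest only where its sensor is on, and for $y\ge1$ only where it is off. The bandwidth will broadcast whether any sensor in the image is on.

\subsubsection{Placing the descriptors}
We group the descriptors into clusters so that a fraction $s_0$ of all pairs lie within a cluster. The $s_0$-quantile can then be made equal to the smallest distance between clusters.

Fix an integer $q>1/s_0$. We choose positive proportions $\rho_0<\rho_1$ and $\rho_2=\dots=\rho_{q+1}$ with
\begin{equation}\label{eq:rho}
\textstyle\sum_k\rho_k=1,\qquad\sum_k\rho_k^2=s_0,
\end{equation}
such that none of the levels
\[
s_1=s_0+2\rho_0\rho_1,\qquad s_2=s_0+2\rho_0(1-\rho_0),\qquad s_3=1-q(q-1)\rho_2^2
\]
is an atom of $\nu$. To see that this is possible, note that for $\rho_0=0$ the system \eqref{eq:rho} has a solution with $\rho_1>\rho_2>0$, because $1/(q+1)<s_0<1$. Its Jacobian in $(\rho_1,\rho_2)$ is $2q(\rho_2-\rho_1)\ne0$, so the solution extends smoothly to small $\rho_0$. Differentiating \eqref{eq:rho} gives $\rho_2'(0)\ne0$. Thus $s_1,s_2,s_3$ are strictly monotone in $\rho_0$ near $0$, and only countably many values of $\rho_0$ must be avoided.

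In $\R^{q+2}$, with basis $\ebf_0,\dots,\ebf_{q+1}$, take the centers
\[
\cbf_0=\ebf_0,\qquad\cbf_1=\ebf_0+\ebf_1,\qquad\cbf_k=\ebf_0+\ell\ebf_k\quad(2\le k\le q+1),
\]
where $\ell\in\{2,3\}$. If two centers are drawn independently with probabilities $\rho_k$, their distance takes the values $0,1,\ell,\sqrt{1+\ell^2},\sqrt2\ell$, with cumulative probabilities $s_0,s_1,s_2,s_3,1$. We call this the \emph{nominal law}. Set
\[
\delta_0=\nu([s_0,s_1))+\ell\,\nu((s_1,s_2))+\sqrt{1+\ell^2}\,\nu((s_2,s_3))+\sqrt2\ell\,\nu((s_3,1))>0.
\]
The ratio $\delta_0/\ell$ is strictly decreasing in $\ell$, so we can choose $\ell$ with $\ell^2\ne2\delta_0^2$. Define
\[
\Phi(\zbf,\delta)=2\|\zbf\|+\sum_k\rho_k\,p_\delta(\zbf-\cbf_k),\qquad
H(\zbf)=\big(\Phi(\zbf,\delta_0),\ \partial_\delta\Phi(\zbf,\delta_0),\ \|\zbf-\cbf_1\|\big).
\]
The gradients of the three components of $H$ at $\cbf_0$ are independent. Indeed, only the first has a nonzero $\ebf_0$-component, the third is $-\ebf_1$, and the $\ebf_2$-component of the second is
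\[
-4\rho_2\,\ell^3\delta_0^{-3}\,(2-\ell^2/\delta_0^2)\,e^{-\ell^2/\delta_0^2}\ne0 .
\]
Therefore there is a smooth map $Z$ near $0\in\R^3$ with $Z(0)=\cbf_0$ and $H(Z(\xi))=H(\cbf_0)+\xi$.

Place $P$ inside the image and partition the blocks into clusters of sizes $J_0$, $J_1$ and $J_2=\dots=J_{q+1}$. All blocks that meet $P$ go to cluster $0$. Let $N_0=\sum_k\binom{J_k}2$. The partition is \emph{admissible} if
\begin{equation}\label{eq:adm}
1\le|P|\le\tau J,\qquad|J_k/J-\rho_k|\le\tau\ \text{ for all }k,\qquad N_0<\lceil s_0N\rceil<N_0+J_1 .
\end{equation}
Let $U^j,M^j,\pi^j$ be the sums of $U_i,M_i,\pi_i$ over the pixels of $P$ in block $j$, and put $y=\max_j\pi^j\in[0,4]$. Define
\begin{equation}\label{eq:z}
\zbf_j=Z\big(U^j,\,-M^j/\eta,\,-\eta\pi^j/m_0\big)\ \text{ in cluster }0,\qquad\zbf_j=\cbf_k\ \text{ in cluster }k\ge1 .
\end{equation}
In cluster $0$ we have $\zbf_j=\cbf_0+O(\eta)$ and $\partial_i\zbf_j=O(1/\eta)$, uniformly in $\ubf$.

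The \emph{ideal descriptor} of each pixel in block $j$ is $\zbf_j/2$. With these descriptors, the folded distances are $\|\zbf_j-\zbf_k\|$, and block $j$ contributes $2\|\zbf_j\|$ to the sparsity term.

\subsubsection{Encoding the circuit in the data}
The \emph{type} of a pixel records its position in its block, its cluster, and its rule \eqref{eq:rules} with the relative positions of the inputs, if it has a rule. There are $K=O(1)$ types. Number them $1,\dots,K$, and give type $0$ to the padding. For an integer $R\ge1$ set
\[
b_i=R\cdot\mathrm{type}(i),\qquad B=RK,\qquad\ubf=\xbf-\bbf .
\]
The ideal descriptor at a pixel is determined by the types $\kbf$ and the values of $\ubf$ on the surrounding $5\times5$ patch. Write it as $F_{\kbf}(\ubf)$, with $F_{\kbf}=0$ for patterns that never occur. Let $\psi$ be a smooth function supported in $(-\frac12,\frac12)^{25}$ and equal to $1$ on $[-\frac14,\frac14]^{25}$. Define
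\[
F(\xi)=\sum_{\kbf}\psi(\xi/R-\kbf)\,F_{\kbf}(\xi-R\kbf),\qquad\xi\in\R^{25}.
\]
The summands have disjoint supports. Hence $F$ is smooth and compactly supported, with $F=O(1)$ and $\nabla F=O(1/\eta)$. The hard network is the one that approximates $F$ to accuracy $\eta^2$ in Lemma~\ref{lem:net}. It does not depend on $P$ or $n$.

\section{Complexity Analysis}\label{sec:analysis}
The following assumptions hold throughout.

\smallskip\noindent
(A1): The network, the rule $\nu$, and positive rational numbers $B,\varepsilon,\bar\delta$ and $\etol\le1$ are fixed.

\noindent
(A2): The input is a rational image $\bbf$ of any size with $\|\bbf\|_\infty\le B$.

\begin{definition}[Self-consistent image]
An image $\xbf$ is self-consistent if $\|G(\xbf)\|_\infty\le\etol$.
\end{definition}

We write $W_1$ for the Wasserstein distance of order one.

\begin{lemma}\label{lem:bounds}
There is an integer $L\ge1$, independent of $n$, such that for all arguments
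\begin{gather*}
\|\nabla E(\xbf;\mu,\delta)-(\xbf-\bbf)\|_\infty\le L,\\
\|\nabla E(\xbf;\mu,\delta)-\nabla E(\xbf';\mu',\delta')\|_\infty\le L\big(\|\xbf-\xbf'\|_\infty+W_1(\mu,\mu')+|\delta-\delta'|\big),\\
W_1(\mu_{\xbf},\mu_{\xbf'})\le L\|\xbf-\xbf'\|_1/n,\qquad|\delta(\xbf)-\delta(\xbf')|\le L\|\xbf-\xbf'\|_\infty .
\end{gather*}
Moreover, $G$ has a zero in $\bbf+[-L,L]^n$.
\end{lemma}
\begin{proof}
Each descriptor depends on boundedly many pixels, and each pixel affects boundedly many descriptors. The derivatives of the descriptors are bounded and Lipschitz because $\sigma'$ is, and the same holds for the gradient of the Huber function.

Next, $\nabla p_\delta(\zbf)=\delta\varphi(\zbf/\delta)$ with $\varphi=\nabla p_1$. The functions $\varphi(\zbf)$, $\nabla\varphi(\zbf)$ and $\nabla\varphi(\zbf)\zbf$ are bounded. So $\nabla p_\delta(\zbf)$ is bounded and jointly Lipschitz in $(\zbf,\delta)$ for $0\le\delta\le\bar\delta$. This gives the first two estimates.

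The third follows by matching each block with itself. The fourth holds because order statistics are $1$-Lipschitz in the maximum norm. Finally, $\xbf\mapsto\xbf-G(\xbf)$ maps $\bbf+[-L,L]^n$ continuously into itself, so Brouwer's theorem gives a zero of $G$.
\end{proof}

\subsection{Rules without Atoms}
Let $\mathcal K$ be a closed ball containing the folded descriptors of all images, of all sizes, with entries in $[-B_1,B_1]$.

\begin{lemma}\label{lem:cont}
Suppose $\nu$ has no atoms. There is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that
\[
|\delta(\xbf)-\Delta(\mu)|\le\omega\big(W_1(\mu_{\xbf},\mu)+1/J\big)
\]
whenever $\mu_{\xbf}$ and $\mu$ are supported in $\mathcal K$. Moreover, every probability vector on $\mathcal S$ has an equilibrium.
\end{lemma}
\begin{proof}
If laws on $[0,\operatorname{diam}\mathcal K]$ converge weakly, their quantile functions converge outside a countable set, and hence $\nu$-almost everywhere. The $\nu$-integral of the quantile function is therefore continuous on this compact set of laws, and so uniformly continuous for $W_1$.

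The law of the distance between two independent samples is a $2$-Lipschitz function of $\mu$ in $W_1$. For $\mu_{\xbf}$, it is the mixture of the law of $d_{(1)},\dots,d_{(N)}$ with a mass $1/J$ at zero. This proves the estimate and also the continuity of $\Delta$.

It follows that the costs in \eqref{eq:equil} are continuous in $w$. Assign to $w$ the set of stochastic matrices whose row $c$ is supported on the minimizers of $e_\mu(\cdot,c)$. This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point.
\end{proof}

\begin{lemma}\label{lem:descent}
Write $E=E(\cdot;\mu,\Delta(\mu))$. Suppose Lines 4--6 start from $\xbf'\in[-B_1,B_1]^n$, and let $D=E(\xbf')-\min E$. They stop after at most $32LD/\etol^2$ steps, at a point $\xbf\in[-B_1,B_1]^n$ with
\[
\|\nabla E(\xbf)\|_\infty\le\etol/2,\qquad\|\xbf-\xbf'\|_1\le8D/\etol .
\]
\end{lemma}
\begin{proof}
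A step has length $h=\etol/(4L)\le1$ and is taken only if $|\partial_iE|\ge\etol/4$. It lowers $E$ by at least $h\etol/4-Lh^2/2=\etol^2/(32L)$. This bounds the number of steps and their total length. If $|x_i|>B+L$, then $\partial_iE$ has the sign of $x_i$, so the iterates stay in the box. The gradient bound follows from the stopping rule.
\end{proof}

For a frozen bandwidth, the same argument applied to $\phi(\cdot;\delta)$ from $\xbf'=\bbf$ reaches tolerance $\etol$ in $O(n/\etol^2)$ coordinate steps. We now treat the recomputed bandwidth.

\begin{theorem}\label{thm:easy}
If $\nu$ has no atoms, then for every network and every choice of constants in (A1), a self-consistent image can be computed with $O(n)$ arithmetic operations, and in polynomial time.
\end{theorem}
\begin{proof}
Let $C$ denote constants independent of $n$ and $t$. Assume first that $n\ge t^4$ and that there are at least $t|\mathcal S|^2$ tiles. Let $\mu$ be the measure from Line 2, and write $E=E(\cdot;\mu,\Delta(\mu))$.

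Take any $\xbf\in[-B_1,B_1]^n$ and round its tiles to $a_T\in\mathcal S$. All but a fraction $C/t$ of the blocks have their receptive field inside one tile. On this box the descriptors and the local terms of $E$ are bounded and Lipschitz. Hence
\begin{equation}\label{eq:tile}
\big|E(\xbf)/n-\operatorname{avg}_Te_\mu(a_T,c_T)\big|\le C/t,\qquad
W_1\big(\mu_{\xbf},\operatorname{avg}_T\mu_{a_T}\big)\le C/t .
\end{equation}
The function $E$ is coercive, and its minimizers lie in the box by Lemma~\ref{lem:bounds}. Thus \eqref{eq:tile} and $\|f-f^\circ\|_1\le1/t$ give
\[
\min E/n\ge\sum_cf^\circ_c\min_ae_\mu(a,c)-C/t .
\]
For the image $\xbf'$ formed in Line 3, the frequencies of the pairs $(c_T,a_T)$ are within $C/t$ of $(f^\circ_cw_{ca})$ in $\ell_1$. By \eqref{eq:equil} and \eqref{eq:tile},
\[
E(\xbf')-\min E\le Cn/t,\qquad W_1(\mu_{\xbf'},\mu)\le C/t .
\]
Lemmas~\ref{lem:descent} and \ref{lem:bounds} now show that the output satisfies $W_1(\mu_{\xbf},\mu)\le C/t$. Since $1/J\le4/t$, Lemmas~\ref{lem:bounds} and \ref{lem:cont} give
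\[
\|G(\xbf)\|_\infty\le\etol/2+L\big(C/t+\omega(C/t)\big).
\]
Fix $t$ so large that the right side is at most $\etol$.

Lines 1--3 take $O(n)$ operations, and the loop makes $O(n)$ steps. Each step changes boundedly many partial derivatives. Each of them costs $O(1)$ operations, because $\mu$ comes from a finite table. Keeping a list of the coordinates that pass the test in Line 4 therefore gives $O(n)$ operations in total. Apart from counters, only a fixed precision is needed.

For the finitely many remaining values of $n$, search a fixed fine grid in $[-B_1,B_1]^n$. This succeeds because $G$ is Lipschitz and has a zero there.
\end{proof}

\subsection{Rules with an Atom}
An instance of \textsc{Pure-Circuit} consists of nodes and gates, where each node is the output of exactly one gate. A solution gives each node a value in $\{0,1,\bot\}$, subject to two kinds of constraint.
\begin{itemize}
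\item A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
\item A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$, and if the input lies in $\{0,1\}$, then both outputs equal it.
\end{itemize}
Finding a solution is PPAD-complete \cite[Theorem 2.1]{pure}.

\begin{lemma}\label{lem:layout}
From a \textsc{Pure-Circuit} instance one can build in polynomial time a pixel circuit such that any $\ubf$ with $\max_{i\in P}|v_i|\le0.1$ yields a solution.
\end{lemma}
\begin{proof}
Such a vector has $u_i\in[-0.1,1.1]$ on $P$. Read $u_i$ as $0$ if $u_i\le0.1$, as $1$ if $u_i\ge0.9$, and as $\bot$ otherwise. The first rule in \eqref{eq:rules} then obeys NOR, and the other two rules copy the values $0$ and $1$. When those two rules read the same pixel $j$, the former outputs $1$ if $u_j\ge0.5$ and the latter outputs $0$ if $u_j\le0.5$. Together they obey PURIFY.

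Use chains of the second rule as wires. They may branch, since a pixel can be read by several neighbors. Put the gates in a row, give each node a horizontal track, and join each gate terminal to its track by a vertical wire, leaving constant spacing. At a crossing, route the horizontal wire through $(0,0),(1,1),(2,0)$ and the vertical wire through $(0,-1),(1,0),(0,1)$. The layout has quadratic size.

Give each node the value of its output pixel. Wires preserve $0$ and $1$, so every gate constraint holds.
\end{proof}

\begin{lemma}\label{lem:ratchet}
Let $y=\max_j\pi^j$. If $|u_i+4\sgn(v_i)\Theta_i|\le2$ for all $i\in P$, then $|v_i|<0.04$ for all $i\in P$.
\end{lemma}
\begin{proof}
Since $T_i\in[0,1]$, we have $\sgn(v_i)u_i\ge-1$. By the hypothesis, no pixel can therefore have both $v_i\ne0$ and $\Theta_i\ge1$.

Suppose $\pi_i>0$. Then $v_i\ne0$, $\alpha_1(v_i)=1$ and $\beta_0(\theta_i)=0$, so
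\[
\Theta_i=1+(y-1)\,\alpha_3(v_i)\beta_1(\theta_i).
\]
If $\alpha_3(v_i)\beta_1(\theta_i)>0$, then $\pi_i=1$ and hence $y\ge1$. In either case $\Theta_i\ge1$, which is impossible. Thus every $\pi_i$ vanishes, and $y=0$.

Now suppose $|v_i|\ge0.04$. Then $\alpha_1(v_i)=\alpha_2(v_i)=\alpha_3(v_i)=1$. From $\pi_i=0$ we get $\chi(\theta_i)=0$, so $\beta_1(\theta_i)=0$. Hence $\Theta_i=1-\beta_0(\theta_i)+\beta_0(\theta_i)=1$, which is again impossible.
\end{proof}

\begin{lemma}\label{lem:band}
For every small $\eta$ there are a rational $\tau\in(0,\eta^2]$ and a constant $C_\tau$ such that admissible partitions exist whenever the image contains $P$ and $J\ge C_\tau|P|$. If $\bar\delta\ge5$, then for every admissible partition and every $\ubf$, the bandwidth of the ideal descriptors is
\[
\delta=\delta_0-\eta y+O(\eta^2).
\]
\end{lemma}
\begin{proof}
Take $\tau<\frac14\min\{\rho_0,\rho_1-\rho_0\}$, and put $J_k=\lfloor\rho_2J\rfloor$ for $k\ge2$. Move blocks one at a time from cluster $0$ to cluster $1$, so that $J_0/J$ runs from $\rho_0+\tau/2$ down to $\rho_0-\tau/2$, up to rounding. At the two ends,
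\[
N_0/N=s_0\mp\tau(\rho_1-\rho_0)+\tau^2/2+O(1/J).
\]
For large $J$, the count $N_0$ thus starts below $\lceil s_0N\rceil$ and ends above it. Each move raises $N_0$ by $J_1-J_0+1<J_1$. So the last position with $N_0<\lceil s_0N\rceil$ satisfies \eqref{eq:adm}, and cluster $0$ is large enough to contain the blocks that meet $P$.

Now take any admissible partition. The $N_0$ distances within clusters are $O(\eta)$. By \eqref{eq:z}, block $j$ of cluster $0$ is at distance exactly $1-\eta\pi^j/m_0$ from each of the $J_1$ blocks of cluster $1$. All other distances are at least $2-O(\eta)$. The last condition in \eqref{eq:adm} therefore gives
\begin{equation}\label{eq:quantile}
d_{(\lceil s_0N\rceil)}=d_{(\lceil s_0N\rceil+1)}=1-\eta y/m_0 .
\end{equation}

Blocks that miss $P$ sit exactly at their centers. So the law of the distances is within $O(\tau)$ of the nominal law in total variation. Their $s$-quantiles agree unless $s$ is within $O(\tau)$ of $\{0,s_0,s_1,s_2,s_3,1\}$. After removing the point $s_0$, the $\nu$-measure of this exceptional set tends to $0$ with $\tau$. Choose $\tau$ so that it is at most $\eta^2$. All distances are below $5$, so integrating in \eqref{eq:rule} and using \eqref{eq:quantile} proves the claim.
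\end{proof}

By \eqref{eq:quantile}, the convention for the median of an even number of values plays no role.

\begin{lemma}\label{lem:net}
Let $F:\R^{25}\to\R^{q+2}$ be smooth and compactly supported. For any accuracy there is a network with $l=4$ and rational weights such that $\gbf_i(\xbf)=(\tilde F(\xi_i),0)$. Here $\xi_i$ is the zero-padded $5\times5$ patch at $i$, and $\tilde F$ and $\nabla\tilde F$ are within that accuracy of $F$ and $\nabla F$ on all of $\R^{25}$.
\end{lemma}
\begin{proof}
A zero kernel produces the constant channel $\sigma(0)>0$, which supplies biases to the next layer through its central tap. Let the first layer compute $\sigma(\pm x_{i+o})$ for the nine offsets $o$. Since $\sigma(s)-\sigma(-s)=s$, the second convolution can recover each entry of $\xi_i$. We route each entry through a neighbor lying between it and $i$, so this remains true at the boundary.

Choose an integer $\Lambda$ such that $F$ is supported in $(1-\Lambda,\Lambda-1)^{25}$. The second layer provides, for each entry $s$ of $\xi_i$, the clipped value
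\[
\mathrm{cl}(s)=\sigma(s+\Lambda)-\sigma(s-\Lambda)-\Lambda .
\]
This function is nondecreasing, $1$-Lipschitz, bounded by $\Lambda$, and equal to $s$ for $|s|\le\Lambda-1$. Hence $F\circ\mathrm{cl}=F$.

The last two convolutions, using central taps only, apply an arbitrary network $F_1$ with one hidden layer to $\mathrm{cl}(\xi_i)$. For a $C^1$ activation that is not a polynomial, such networks approximate any $C^1$ function and its gradient uniformly on compact sets \cite[Theorem 4.1]{pinkus}. Approximate $F$ on $[-\Lambda,\Lambda]^{25}$, perturb the weights of $F_1$ to rational values, and put $\tilde F=F_1\circ\mathrm{cl}$. Finally, add unused channels so that all layers have the same width.
\end{proof}

\begin{lemma}\label{lem:residual}
Let $\varepsilon\le1/4$ and $\bar\delta\ge5$. For $\eta$ small and $R$ large, the network of Section~\ref{sec:construction} has the following property. If $\bbf$ encodes a pixel circuit with an admissible partition and $\|G(\xbf)\|_\infty\le1$, then $|v_i|<0.04$ for all $i\in P$.
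\end{lemma}
\begin{proof}
For every image, the descriptors are $O(1)$ and their derivatives are $O(1/\eta)$. Since $\|\nabla p_\delta(\zbf)\|\le2\|\zbf\|$, we get $\|G(\xbf)-\ubf\|_\infty=O(1/\eta)$. This bound does not involve $R$. We may thus choose $R$ so that $\|G(\xbf)\|_\infty\le1$ forces $\|\ubf\|_\infty<R/4$. In that region $F$ returns the ideal descriptors.

We first compute the residual for the ideal descriptors. Their norms are at least $1/2-O(\eta)$, so the Huber smoothing is inactive. For $i\in P$ the residual is $u_i+\sum_j\langle\Omega_j,\partial_i\zbf_j\rangle$, where
\[
\Omega_j=\frac{2\zbf_j}{\|\zbf_j\|}+\frac1J\sum_{k=1}^J\nabla p_\delta(\zbf_j-\zbf_k).
\]
Only boundedly many blocks $j$ contribute, all in cluster $0$. Admissibility gives $\Omega_j=\nabla_{\zbf}\Phi(\zbf_j,\delta)+O(\tau)$. By Lemma~\ref{lem:band} and Taylor's formula in $\delta$,
\[
\Omega_j=\nabla_{\zbf}\Phi(\zbf_j,\delta_0)-\eta y\,\nabla_{\zbf}\partial_\delta\Phi(\zbf_j,\delta_0)+O(\eta^2).
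\]
By \eqref{eq:z}, up to additive constants, $\Phi(\zbf_j,\delta_0)=U^j$ and $\partial_\delta\Phi(\zbf_j,\delta_0)=-M^j/\eta$. The chain rule and $\partial_i\zbf_j=O(1/\eta)$ then yield
\[
\langle\Omega_j,\partial_i\zbf_j\rangle=\partial_iU^j+y\,\partial_iM^j+O(\eta).
\]

Passing to the network changes the descriptors and their derivatives by $O(\eta^2)$. The bandwidth and the partial gradients of the regularizer with respect to the descriptors then change by $O(\eta^2)$. So the residual changes by $O(\eta)$. Together with \eqref{eq:force}, this gives
\[
G_i(\xbf)=u_i+4\sgn(v_i)\Theta_i+O(\eta)\qquad(i\in P).
\]
Fix $\eta$ so that the error is at most $1$, and apply Lemma~\ref{lem:ratchet}.
\end{proof}

\begin{theorem}\label{thm:hard}
Suppose $\nu$ has an atom. There are a bound $B$ and a four-layer network, with rational weights and bounded output, such that the following hold whenever $\varepsilon\le1/4$, $\bar\delta\ge5$ and $\etol\le1$.
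\begin{enumerate}
\item No polynomial-time algorithm finds a self-consistent image for every input, unless $\mathrm{PPAD}=\mathrm{FP}$.
\item If $\nu$ is the median rule, finding a self-consistent image is PPAD-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
Given a \textsc{Pure-Circuit} instance, build the pixel circuit of Lemma~\ref{lem:layout}. Place it in a square image of polynomial size with $J\ge C_\tau|P|$. There are polynomially many choices of $(J_0,J_1,J_2)$, and one of them is admissible by Lemma~\ref{lem:band}. For that choice, every self-consistent image yields a solution, by Lemmas~\ref{lem:residual} and \ref{lem:layout}. Solutions can be checked in polynomial time, so trying all choices proves the first claim.

For the median, $\rho_0$ can be taken rational, and the other proportions are then algebraic. Condition \eqref{eq:adm} can be tested in polynomial time, so the reduction needs only one image. This proves PPAD-hardness.

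For membership, recall that finding an approximate fixed point, in the sense of a small residual, of a polynomial-time computable Lipschitz self-map of a cube lies in PPAD \cite{pap,ey}. By Lemma~\ref{lem:bounds}, $\xbf\mapsto\xbf-G(\xbf)$ is a Lipschitz self-map of $\bbf+[-L,L]^n$, and it can be approximated in polynomial time. Interpolating rational approximations of it on a fine Kuhn triangulation gives an exactly computable self-map within $\etol/2$ of it. Any $\etol/2$-approximate fixed point of that map is self-consistent.
\end{proof}

Theorems~\ref{thm:easy} and \ref{thm:hard} together give the classification stated in the abstract. We note two consequences.

First, ELDA reduces its smoothing parameter when the Euclidean norm of the gradient falls below a threshold. Suppose this gradient uses the current median, the initial smoothing parameter is at most $1/4$, and the threshold is at most $1$. Then an iterate that triggers even the first reduction solves the problem in Theorem~\ref{thm:hard}. Unless $\mathrm{PPAD}=\mathrm{FP}$, no choice of learned steps, safeguard or line search reaches that reduction in polynomial time on all inputs.

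Second, the hardness requires a gap in the distances at the median. Run Algorithm~\ref{alg} with $\nu$ uniform on $(\frac12-\vartheta,\frac12+\vartheta)$, for a fixed $\vartheta\in(0,\frac12)$. By Lemma~\ref{lem:bounds}, the residual of its output under the median rule is at most
\[
\etol+L\big(d_{(\lceil(1/2+\vartheta)N\rceil)}-d_{(\lceil(1/2-\vartheta)N\rceil)}\big).
\]
This bound can be evaluated after the run.

\section{Conclusion}\label{sec:conclusion}
Recomputing the median bandwidth turns the stationarity problem of ELDA from one that descent solves into a PPAD-complete one, already for a single four-layer network and a constant per-pixel tolerance. Averaging over any window of quantiles, however narrow, makes it solvable in linear time.

Both results describe the worst case. The hard network is designed rather than trained, and its width is a large constant. The constant in the linear-time bound is also very large, so Algorithm~\ref{alg} is not a practical method. We have not treated the least-squares fidelity with a general CT system matrix.

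\end{document}
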